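# Efficient Divide-and-Conquer Ordinal Ranking with Any Number of Classes and Blocks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large ordinal ranking models can be trained by fitting blocks of data in parallel and combining the fits once. Tang, Chaudhuri, Bagherjeiran and Zhou showed, for a fixed set of classes, that one such estimator has the limit law of a binary classifier trained on the full expanded data. They left open the case of many classes, some too rare to appear in every block. We settle this case for the cumulative logit model with bounded features, provided that no single class has probability close to one. Each block of $n$ instances sends a slope vector, a sparse vector of class probabilities, and at most one instance. We prove that the mean squared error matrix of the combined estimator equals the full-data Cramér–Rao bound up to a factor $1+O(1/n)$ in every direction. The constant does not depend on the number of classes, the number of blocks, or the smallest class probability. A bias term is estimated efficiently as soon as the expected number of instances on each side of it diverges in the whole dataset, and this condition is necessary even without dividing the data. With $K$ classes, the benchmark of the earlier theorem can have variance larger than ours by a factor of order $K$.

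**KEYWORDS:** Ordinal Ranking, Divide-and-Conquer, Rare Classes, Statistical Efficiency

## 1 INTRODUCTION

Ratings, risk grades and stages of an advertising funnel are ordered outcomes. A common way to learn them replaces each instance of a $K$-class problem by $K-1$ binary instances and trains one logistic classifier [3]. To make this scale, Tang et al. [1] divide the $N$ instances into $M$ blocks of size $n$ and merge de-biased local fits by a robust inverse variance weighted average (**RIVWA**). Their main result, Theorem 5.2 of [1], states that RIVWA is consistent and has the same normal limit as the benchmark (**BM**) trained on all of the expanded data.

That guarantee is limited in three ways. First, the classes and their probabilities are fixed, so every block eventually sees every class. Section 7 of [1] points out that rare labels make local parameters unidentifiable and asks for a systematic remedy. Second, the argument follows the first version of [2], in which $M$ is fixed. Third, the benchmark does not maximize the ordinal likelihood, so matching it does not give efficiency.

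We remove the three limits together. Our contributions are as follows.

- We give a one-pass divide-and-conquer (DC) algorithm, the baseline probability average (**BPA**). It averages fitted class probabilities instead of bias terms. It transmits no matrix, and a class missing from a block needs no special treatment.
- We expand the bias of a local fit to every order in $1/n$. The error is measured against the standard deviation of the quantity being estimated, and the bound is uniform over all class structures (Theorem 5.1).
- We show that BPA has the full-data Cramér–Rao risk up to a factor $1+O(1/n)$, for all $K$, all $M$ and all linear functions of the parameter (Theorem 5.2). For example, a class of probability $(\log N)/N$ is estimated efficiently from blocks of size about $\log\log N$, although almost no block contains it.

## 2 RELATED WORK

**Combining local fits.** For a fixed regular model, the simple average of local estimates attains the full-data rate when $M=O(n)$, and a subsampling correction extends this to $M=O(n^2)$ [5]. The journal version of [2] allows $M=O(N^{1/2-\epsilon})$ for inverse variance weighting. Recent one-round methods also transmit third derivatives [8, 9]. Arbitrary $M$ is treated in [6] for general losses, at a rate that deteriorates with the number of parameters. Surrogate likelihood methods [7] require the center to send an estimate to the blocks. These analyses do not give bounds uniform in the class structure. In our setting the number of parameters may exceed $N$, and many local bias terms may be infinite. Li, Chen and Shepherd [10] combine local cumulative link fits with many outcome values and evaluate the procedure by simulation.

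**Many or rare classes on one machine.** First-order efficiency of maximum likelihood is known for the proportional odds model with right-censored outcomes [11], and for cumulative link models with outcomes censored at both ends [12]. Hoff and Basu [14] prove efficiency of rank-based estimation for continuous and for binary outcomes. Faletto and Bien [13] show that the slope remains well estimated when a class becomes rare. First-order results do not suffice for DC, because the local bias survives averaging and must be made smaller than the full-data standard error. To our knowledge, no earlier DC theorem is uniform in the number and rarity of the classes.

**Ideas we borrow.** Passing to the quantile scale of the outcome is classical for transformation models [15]. Our local bias reduction is the generalized jackknife [17]. Expansions in $1/n$ for smooth functionals of an empirical measure, and their use for extrapolation over independent ensembles, appear in [18]; Lemma A.3 is a version of that expansion. Our central correction is a multilevel difference of the kind used in [19]. The main new step is Lemma A.2. It shows that the ratio of each fitted class probability to the observed class frequency has derivatives of all orders, bounded independently of the class structure.

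## 3 ORDINAL TO BINARY CLASSIFICATION REDUCTION

Let $z_i=(x_i,y_i)\in\mathbb R^D\times\{1,\dots,K\}$, $i\le N$, be independent with law $P$. We assume the model [4] that underlies the logistic reduction:

$$\Pr(y>k\mid x)=\sigma(x^\top\beta+b_k),\qquad \sigma(t)=1/(1+e^{-t}),\tag{1}$$

where $\infty=b_0\ge b_1\ge\dots\ge b_K=-\infty$. The law of $x$ is unknown. The predicted rank is $1+\sum_{k=1}^{K-1}1[x^\top\beta+b_k>0]$.

The benchmark adds the logistic losses of all $K-1$ labels $1[y>k]$. The exact likelihood needs only two of them, by the familiar identity

$$\Pr(y=k\mid x)=\sigma(x^\top\beta+b_{k-1})\,\{1-\sigma(x^\top\beta+b_k)\}\,(1-e^{b_k-b_{k-1}}).\tag{2}$$

Its logarithm is concave in $(\beta,b)$ [16].

We parameterize the model by $\theta=(\beta,\mu)$, where $\mu_k=\Pr(y=k\mid x=0)$ are the *baseline probabilities*. Thus

$$b_k=\operatorname{logit}\textstyle\sum_{j>k}\mu_j.\tag{3}$$

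For a probability measure $Q$ with class probabilities $q_k$, define the fit

$$\hat\theta(Q)\in\arg\max\{\,Q[\log \Pr\nolimits_\theta(y\mid x)] : \|\beta\|\le B,\ \mu_k=0\text{ whenever }q_k=0\,\}.\tag{4}$$

Here $Q[g]=\int g\,dQ$, $B$ is a fixed radius, and ties are broken by a fixed measurable rule. For a dataset $S$, $\hat\theta(S)$ is the fit to its empirical measure. It is an ordinary cumulative logit fit on the classes present in $S$, and it is always finite in these coordinates.

## 4 DIVIDE AND CONQUER ALGORITHM

Fix an order $r\ge1$ and let $N=Mn$, with $n$ divisible by $r!$.

**Local step.** For $j=1,\dots,r$, cut a block $S$ into $j$ consecutive equal parts $S^{j,1},\dots,S^{j,j}$, and compute

$$\hat\theta^{[r]}(S)=\sum_{j=1}^r\frac{\lambda_j}{j}\sum_{l=1}^j\hat\theta(S^{j,l}),\qquad \lambda_j=(-1)^{j-1}\binom rj.\tag{5}$$

For $r=2$ this is twice the fit on the block minus the mean of the fits on its halves. The vector has at most $D+\min(K,n)$ nonzero entries.

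**Plain combination.** Given blocks $S_1,\dots,S_M$, set

$$\bar\theta=\frac1M\sum_{m=1}^M\hat\theta^{[r]}(S_m).\tag{6}$$

**Corrected combination.** When $M\ge n^2$, each block may also forward its first instance. Let $W$ consist of the first $M'=n\lfloor M/n\rfloor$ forwarded instances. The center shuffles $W$ uniformly, cuts it into groups of size $n$, and averages $\hat\theta^{[r]}$ over the groups. Let $\tilde\theta_W$ be the mean of this average over $J$ independent shuffles, and set

$$\bar\theta=\frac1M\sum_{m=1}^M\hat\theta^{[r]}(S_m)+\hat\theta(W)-\tilde\theta_W.\tag{7}$$

The last term has exactly the same bias as the first. The leading random errors of the last two terms cancel each other.

**Default BPA** uses $r=2$, with (6) if $M<n^2$ and with (7) and $J=n$ otherwise. In every version the bias terms $\bar b_k$ come from (3), with the sum clipped to $[0,1]$. Nothing is sent back to the blocks.

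## 5 THEORETICAL RESULTS

Let $\theta_0=(\beta_0,\mu^0)$ be the true parameter and let $\pi_k=P(y=k)>0$. We assume:

- **(C1)** $\|x\|\le B$ and $\operatorname{Cov}(x)\succeq\kappa I_D$, with $\kappa>0$.
- **(C2)** $\|\beta_0\|\le B-1$.
- **(C3)** $\max_k\pi_k\le1-\rho$, with $\rho>0$.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $(D,B,\kappa,\rho,r)$. **They do not depend on $K$, $M$, $n$ or $\min_k\pi_k$.**

Let $\mathcal I$ be the Fisher information of one instance for $(\beta,\mu_1,\dots,\mu_{K-1})$. Consider any nonconstant linear function

$$\tau(\theta)=a^\top\beta+\textstyle\sum_kf_k\mu_k.$$

Subtracting a constant, we take $\sum_kf_k\mu^0_k=0$. The efficient influence function and the Cramér–Rao variance of $\tau$ are

$$\psi(z)=\nabla\tau^\top\mathcal I^{-1}\nabla_\theta\log\Pr\nolimits_{\theta_0}(y\mid x),\qquad V=P[\psi^2]=\nabla\tau^\top\mathcal I^{-1}\nabla\tau.$$

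Write $P_n$ for the empirical measure of $n$ instances. We begin with a single fit. Proofs are in the Appendix.

**Theorem 5.1.** *Under (C1)–(C3), $V$ lies between constant multiples of $\|a\|^2+\sum_k\mu^0_kf_k^2$. Define $R_n$ by*

$$\tau(\hat\theta(P_n))-\tau(\theta_0)=P_n[\psi]+R_n.$$

*There are numbers $\alpha_1,\dots,\alpha_{r-1}$, independent of $n$, such that for all $n\ge1$:*

1. $ER_n^2\le CVn^{-2}$;
2. $\operatorname{Var}(E[R_n\mid z_1])\le CVn^{-4}$;
3. $\big|ER_n-\sum_{l=1}^{r-1}\alpha_ln^{-l}\big|\le C\sqrt V\,n^{-r}$.

Our main result concerns the combined estimator.

**Theorem 5.2.** *Assume (C1)–(C3). Put $\Delta^2=1/n+M/n^{2r-1}$ for the estimator (6), and $\Delta^2=1/n+1/J$ for the estimator (7). For every $\tau$,*

$$N\,E\{\tau(\bar\theta)-\tau(\theta_0)-P_N[\psi]\}^2\le C\Delta^2V,\tag{8}$$

$$\big|N\,E\{\tau(\bar\theta)-\tau(\theta_0)\}^2-V\big|\le C\Delta^2V,\tag{9}$$

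$$d_W\Big(\sqrt{N/V}\,\{\tau(\bar\theta)-\tau(\theta_0)\},\ \mathcal N(0,1)\Big)\le C\Big(\Delta+\frac{\max_k|f_k|}{\sqrt{NV}}\Big),\tag{10}$$

*where $d_W$ is the Wasserstein-1 distance. In particular, for all $K$ and all $M$, default BPA satisfies*

$$\Big(1-\frac Cn\Big)\frac{\mathcal I^{-1}}N\ \preceq\ E(\bar\theta-\theta_0)(\bar\theta-\theta_0)^\top\ \preceq\ \Big(1+\frac Cn\Big)\frac{\mathcal I^{-1}}N\tag{11}$$

*in the coordinates $(\beta,\mu_1,\dots,\mu_{K-1})$.*

If no instance may leave its block, (6) is still efficient when $n\to\infty$ and $M=o(N^{1-1/(2r)})$, for any fixed $r$. The next statement returns to the coefficients of the ranker.

**Corollary 5.3.** *Consider any sequence of models satisfying (C1)–(C3) with fixed constants, and suppose $\Delta\to0$. For default BPA this only requires $n\to\infty$. The number of classes and the index $k$ may vary arbitrarily. Put $m_k=\min\{P(y\le k),P(y>k)\}$.*

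*(a) $\sqrt N\,V_\beta^{-1/2}(\bar\beta-\beta_0)\xrightarrow{d}\mathcal N(0,I_D)$, where $V_\beta$ is the $\beta$ block of $\mathcal I^{-1}$.*

*(b) If $Nm_k\to\infty$, then $\bar b_k$ is consistent and asymptotically normal with its Cramér–Rao variance. The same holds for $\bar\mu_k/\mu^0_k$ if $N\pi_k\to\infty$.*

*(c) If $Nm_k$ stays bounded, there is a second sequence of models, satisfying the conditions with $\rho/2$, such that no full-data estimator of $b_k$ is consistent under both.*

*(d) For the estimator (6), with probability at least $1-CMe^{-cn}$, $\bar\mu_k$ is positive for every class seen in some block and zero for all other classes. The bias terms are then rank monotone.*

## 6 COMPARISON WITH THE BENCHMARK

Theorem 5.2 of [1] gives RIVWA the limit law of BM. That law can be far from efficient.

**Proposition 6.1.** *For every $K\ge7$ there is a model with $D=1$, $B=1$, $\kappa=1$ and $\rho=1/2$ in which the asymptotic variance of the BM slope is at least $(K-6)/12$ times that of BPA.*

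*Proof.* Let $x=\pm1$ with equal probability, $\beta_0=0$, $\pi_k=K^{-2}$ for $k\ge3$, and $\pi_1=\pi_2$. Write $F_k=P(y\le k)$. Since $x$ is centered and independent of $y$, the slope decouples from the bias terms for both losses.

The BM slope score is $x(y-Ey)$, and its curvature is $H=\sum_kF_k(1-F_k)$. The sandwich formula gives asymptotic variance $\operatorname{Var}(y)/H^2$. Here

$$H\le E(y-1)\le1,\qquad \operatorname{Var}(y)\ge K^{-2}\sum_{j=2}^{K-1}j^2-1\ge K/3-2.$$

By (2), the likelihood score for the slope is $x(F_{y-1}+F_y-1)$. Its variance is $(1-\sum_k\pi_k^3)/3\ge1/4$, so $V_\beta\le4$. ∎

The covariance displayed in [1] is an inverse Hessian. For $K\ge3$ the binary labels of one instance are dependent, so the sandwich form used above is needed.

## 7 DISCUSSION

The obstacle raised in [1] comes from the scale on which local fits are combined. On the logit scale, a block that misses an extreme class returns an infinite bias term. On the probability scale it returns zero, which is the right contribution to a nearly unbiased average. Accuracy then depends only on how often a class occurs in the whole dataset.

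Several limitations remain. We assume model (1), identically distributed blocks and bounded features, and we have not tracked the dependence of the constants on $D$ or $\rho$. The Cramér–Rao matrix is the usual efficiency standard, but it is not a finite-sample lower bound for biased estimators. With $J=n$, the central correction costs about as much as all the local fits together. Any $J\to\infty$ already gives asymptotic efficiency, and the shuffles can be processed in parallel. Finally, (7) can give a very rare class a negative weight. For default BPA, (9) and Chebyshev's inequality bound the probability of this by $C/(N\pi_k)$ for class $k$, and the ranking rule remains well defined.

## APPENDIX: PROOFS

All measures are on $\{\|x\|\le B\}\times\{1,\dots,K\}$. Bounds on derivatives may also depend on the order of the derivative.

### A.1 A factorization of the likelihood

Put $t_k=\mu_1+\dots+\mu_k$ and $\Lambda(t,\eta)=t/\{t+(1-t)e^\eta\}$. Then $\Pr_\theta(y\le k\mid x)=\Lambda(t_k,x^\top\beta)$. For $t\in[0,1]$,

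$$\partial_t\Lambda=\frac{e^\eta}{\{t+(1-t)e^\eta\}^2}\in[e^{-|\eta|},e^{|\eta|}].$$

Hence $G_\beta(t)=E\Lambda(t,x^\top\beta)$ is an increasing bijection of $[0,1]$. Both $G_\beta$ and its inverse extend smoothly past the endpoints, with derivatives in $(\beta,t)$ bounded by constants. This function is used only in the analysis.

Let $L(x;\beta,u,v)$ be the average, over the segment from $u$ to $v$, of the derivative of $\Lambda(G_\beta^{-1}(\cdot),x^\top\beta)$, and let $\ell=\log L$. For $\|x\|,\|\beta\|\le B$ and $u,v\in[0,1]$, we have $c\le L\le C$, and each derivative of $\ell$ is bounded by a constant. Also $E_xL=1$, because $E\Lambda(G_\beta^{-1}(u),x^\top\beta)=u$.

Set $F_k=G_\beta(t_k)$, $p_k=F_k-F_{k-1}$ and $\vartheta_k=(\beta,F_{k-1},F_k)$. Then $(\beta,p)$ is an equivalent parameter, $p$ is the marginal law of $y$, and

$$\Pr\nolimits_\theta(y=k\mid x)=p_kL(x;\vartheta_k),\qquad \mu_k=p_kL(0;\vartheta_k).\tag{12}$$

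Write $P_{\beta,p}$ for the joint law, with $x$ having its true law. A superscript $0$ marks true values. By (12), $c\le\mu_k^0/\pi_k\le C$. Differentiating $E_xL=1$ gives

$$E_P[\nabla\ell(x;\vartheta_y^0)\mid y]=0,\tag{13}$$

where $\nabla$ acts on $(\beta,u,v)$.

For a signed measure $\nu$, let $\|\nu\|_*$ be the supremum of $|\nu[g(x)1[y>k]]|$ over $0\le k\le K$ and 1-Lipschitz $g$ with $|g|\le1$. Put $d(Q)=\|Q-P\|_*$.

Suppose $g(x,u,v)$ and its first two derivatives are bounded by a constant, and $(F_k)$ is nondecreasing in $[0,1]$. Then for every real sequence $(\phi_k)$,

$$\big|\nu[g(x,F_{y-1},F_y)\phi_y]\big|\le C\|\nu\|_*\Big(|\phi_1|+\sum_k|\phi_{k+1}-\phi_k|\Big).\tag{14}$$

To see this, put $g_k=g(\cdot,F_{k-1},F_k)\phi_k$ and write $g_y=g_1+\sum_k(g_{k+1}-g_k)1[y>k]$. The supremum norm and Lipschitz constant of $g_{k+1}-g_k$ are at most $C|\phi_{k+1}-\phi_k|+C\|\phi\|_\infty(F_{k+1}-F_{k-1})$. Summing over $k$ gives (14).

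Given a probability measure $Q$ with class probabilities $q$, let $P^*=P_{\beta_0,q}$ and $F_k^*=\sum_{j\le k}q_j$. We have $|F_k^*-F_k^0|\le d(Q)$ and

$$P^*[g(x)1[y>k]]=E\Big[g(x)\int_{F_k^*}^1L(x;\beta_0,u,u)\,du\Big].$$

The same formula holds for $P$ with $F_k^0$. Since $E_xL=1$, it follows that $d(P^*)\le d(Q)$, and so

$$\|Q-P^*\|_*\le2d(Q).\tag{15}$$

Finally, let $k_0$ be the first index with $F^0_{k_0}\ge\rho/2$. By (C3), $F^0_{k_0}\le1-\rho/2$. Thus $|b_{k_0}|\le C$ in every model with $|F_{k_0}-F^0_{k_0}|\le\rho/4$.

### A.2 Smoothness of the fit, uniformly in the classes

We describe $p$ relative to $q$. For $s\in(0,\infty)^K$, put $\bar s=\sum_kq_ks_k$ and $p_k=q_ks_k/\bar s$, and define

$$\Gamma_Q(\beta,s)=\sum_kq_k(\log s_k-s_k)+Q[\ell(x;\vartheta_y)].$$

By (12),

$$\Gamma_Q(\beta,s)=Q[\log \Pr\nolimits_{\beta,p}(y\mid x)]+\log\bar s-\bar s-\sum_kq_k\log q_k.\tag{16}$$

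A fit (4) therefore gives a maximizer of $\Gamma_Q$ with $\bar s=1$. The gradient of $\Gamma_Q$ is $(\Phi_0,q_1\Phi_1,\dots,q_K\Phi_K)$, where $\Phi_0=Q[\partial_\beta\ell]$ and

$$\Phi_k=\frac1{s_k}-1+\frac1{\bar s}\,Q\big[\partial_u\ell\,(1[y>k]-F_{y-1})+\partial_v\ell\,(1[y\ge k]-F_y)\big].\tag{17}$$

The derivatives of $\ell$ are evaluated at $(x;\vartheta_y)$. Formula (17) contains no inverse class probability, and it is meaningful even when $q_k=0$.

**Lemma A.1.** *If $d(Q)$ is below a small constant, every fit has the form $p_k=q_ks_k$, where $\Phi(Q;\beta,s)=0$ and $\|\beta-\beta_0\|+\|s-1\|_\infty\le C\sqrt{d(Q)}$.*

*Proof.* Write $d=d(Q)$. The fit has at least the likelihood of $(\beta_0,q)$, so

$$\sum_kq_k\log(q_k/p_k)\le Q[\ell(x;\vartheta_y)-\ell(x;\vartheta_y^*)].$$

By (14) and (15),

$$\mathrm{KL}(P^*\|P_{\beta,p})\le(Q-P^*)[\ell(x;\vartheta_y)-\ell(x;\vartheta_y^*)]\le Cd.$$

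Pinsker's inequality gives $\|p-q\|_1\le C\sqrt d$. In particular, both $b_{k_0}$ and its value $b^*_{k_0}$ under $P^*$ are bounded. Applying Pinsker's inequality to $1[y>k_0]$ given $x$ yields

$$Cd\ge E\{\sigma(x^\top\beta+b_{k_0})-\sigma(x^\top\beta_0+b^*_{k_0})\}^2\ge c\operatorname{Var}\{x^\top(\beta-\beta_0)\}.$$

Hence $\max_k\|\vartheta_k-\vartheta_k^0\|\le C\sqrt d$, and by (C2) $\beta$ is interior to the ball. Stationarity gives $\Phi_0=0$, and $\Phi_k=0$ whenever $q_k>0$.

Consider the integral in (17). Replacing $\vartheta$ by $\vartheta^0$ changes it by $O(\sqrt d)$. Then replacing $Q$ by $P$ changes it by $O(d)$, by (14). The result is zero by (13). So the integral is $O(\sqrt d)$, uniformly in $k$. When $q_k=0$, the coordinate $s_k$ affects nothing else, and we define it by $\Phi_k=0$. Then $|1/s_k-1|\le C\sqrt d$ for every $k$. ∎

**Lemma A.2.** *There is a constant $d_0>0$ with the following property. On $\{d(Q)<d_0\}$ the fit is unique and*

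$$\hat\mu_k(Q)=q_k\,\omega_k(Q).$$

*The maps $\hat\beta$ and $\omega_k$ extend locally to $C^\infty$ functions of a signed measure, in the total variation norm. At a probability measure $Q$, their $j$-th derivatives have the form $\int t_j(Q;z_1,\dots,z_j)\,d\nu_1\cdots d\nu_j$ with $|t_j|\le C_j$, uniformly in $k$. Moreover $\omega_k(P)\ge c$ and $|\omega_k(Q)-\omega_k(P)|\le C\sqrt{d(Q)}$.*

*Proof.* Let $\mathcal B=\{\|\beta-\beta_0\|\le\epsilon_0,\ \|s-1\|_\infty\le\epsilon_0\}$, with $\epsilon_0\le1/2$. For a direction $\zeta=(\gamma,h)$, put $\|\zeta\|_q^2=\|\gamma\|^2+\sum_kq_kh_k^2$ and $\bar h=\sum_kq_kh_k$.

*Step 1: curvature.* We claim that, for small $\epsilon_0$ and $d(Q)$,

$$-\nabla^2\Gamma_Q[\zeta,\zeta]\ge c\|\zeta\|_q^2\quad\text{on }\mathcal B.\tag{18}$$

With dots denoting derivatives along $\zeta$,

$$\dot F_j=\bar s^{-1}\sum_kq_kh_k(1[k\le j]-F_j),\qquad \ddot F_j=-2\bar s^{-1}\bar h\,\dot F_j,$$

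$$\nabla^2\Gamma_Q[\zeta,\zeta]=-\sum_kq_kh_k^2/s_k^2+Q\big[\nabla^2\ell[\dot\vartheta_y,\dot\vartheta_y]+\nabla\ell\cdot\ddot\vartheta_y\big].$$

The supremum and total variation of the sequence $(\dot F_j)$ are $O(\|\zeta\|_q)$, and those of $(\ddot F_j)$ are $O(\|\zeta\|_q^2)$. Moving $(\beta,s)$ to $(\beta_0,1)$ changes the last display by $O(\epsilon_0\|\zeta\|_q^2)$. Then replacing $Q$ by $P^*$, which has the same $q$, changes it by $O(d(Q)\|\zeta\|_q^2)$, by (14) and (15).

By (16), $-\nabla^2\Gamma_{P^*}(\beta_0,1)[\zeta,\zeta]=I^*+\bar h^2$, where $I^*$ is the Fisher information at $P^*$ along $\zeta$. Passing to a statistic cannot increase information. The statistic $y$ gives

$$I^*\ge\sum_kq_kh_k^2-\bar h^2.$$

The statistic $(x,1[y>k_0])$ gives

$$I^*\ge E\big[\sigma'(x^\top\beta_0+b^*_{k_0})(x^\top\gamma+\dot b_{k_0})^2\big]\ge c\|\gamma\|^2.$$

Averaging these two bounds proves (18).

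Choose $d_0$ so that (18) holds and Lemma A.1 places every fit in the interior of $\mathcal B$. By (18), a zero of $\Phi$ in $\mathcal B$ has uniquely determined $\beta$ and $(s_k)_{q_k>0}$. Equation (17) determines the other coordinates. So the fit is unique.

*Step 2: the inverse Jacobian in the supremum norm.* Let $A=\partial_{(\beta,s)}\Phi$. Then

$$\nabla^2\Gamma_Q[\zeta,\zeta]=\gamma^\top(A\zeta)_0+\sum_kq_kh_k(A\zeta)_k.$$

By (18) and the Cauchy–Schwarz inequality, $\|\zeta\|_q\le C\|A\zeta\|_\infty$. Differentiating (17) gives $(A\zeta)_k=-h_k/s_k^2+O(\|\zeta\|_q)$ for every $k\ge1$. Therefore

$$\|\zeta\|_\infty\le C\|A\zeta\|_\infty.\tag{19}$$

As $A$ is a square matrix, it is invertible, and its inverse has norm at most $C$.

*Step 3: higher derivatives.* Give $Q$ the total variation norm, and give $s$ and $\Phi$ the supremum norm. The map $(Q,s)\mapsto(\sum_{j\le k}q_js_j)_k$ is bilinear with norm at most one. The map $\Phi$ is built from it by coordinatewise smooth functions with bounded derivatives, multiplication by indicators, and one integration against $Q$. Hence every derivative of $\Phi$ is bounded by a constant when $Q$ is a probability measure and $(\beta,s)\in\mathcal B$.

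The implicit function theorem gives a local $C^\infty$ solution, which agrees with the fit by uniqueness. Its $j$-th derivative is $-A^{-1}$ applied to a sum of derivatives of $\Phi$ evaluated at lower-order derivatives of the solution. The number of terms depends only on $j$, so (19) and induction bound it by $C_j$. Each direction $\nu_i$ enters these formulas only through integrals of bounded continuous functions, which gives the kernel form.

By (12), $\omega_k=s_kL(0;\vartheta_k)$. Its stated properties follow from the chain rule and Lemma A.1. ∎

### A.3 Expectations of smooth functionals

Let $w\ge1$ be a bounded function of $z$. Call a functional $T$ on probability measures *$w$-smooth* if it has $C^\infty$ local extensions whose derivatives are given by kernels as in Lemma A.2, with

$$|t_j(Q;z_1,\dots,z_j)|\le C_j\Big(Q[w]+\sum_{l=1}^jw(z_l)\Big)\qquad(j\ge0,\ t_0=T).$$

**Lemma A.3.** *If $T$ is $w$-smooth, then for each $r\ge1$,*

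$$ET(P_n)=T(P)+\sum_{l=1}^{r-1}\alpha_ln^{-l}+O(n^{-r}P[w]),$$

*with $\alpha_l$ independent of $n$. The $\alpha_l$ are zero if the derivatives of $T$ at $P$ of orders $1,\dots,2r-1$ vanish on measures of total mass zero.*

*Proof.* Put $\xi_i=\delta_{z_i}-P$ and $Q_t=P+(t/n)\sum_i\xi_i$. Expand $T(Q_t)$ at $t=0$ through order $2r-1$. The term of order $j\ge1$ has expectation

$$\frac1{j!\,n^j}\sum_{i_1,\dots,i_j}E\,T^{(j)}(P)[\xi_{i_1},\dots,\xi_{i_j}].$$

A summand depends only on which indices coincide, and it vanishes if some index occurs exactly once. A pattern with $e$ distinct indices occurs $n(n-1)\cdots(n-e+1)$ times, and only $e\le j/2$ contributes. So this expectation is a polynomial in $1/n$ without constant term, with coefficients $O(P[w])$.

The Taylor remainder is a weighted integral over $t\in[0,1]$ of

$$n^{-2r}\sum_{i_1,\dots,i_{2r}}T^{(2r)}(Q_t)[\xi_{i_1},\dots,\xi_{i_{2r}}].$$

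Fix a tuple. Let $I$ be its set of indices that occur exactly once, and let $m=|I|$. For $I'\subseteq I$, put $Q_t^{I'}=Q_t-(t/n)\sum_{i\in I'}\xi_i$. If $I'\ne\emptyset$, the summand with $Q_t^{I'}$ in place of $Q_t$ has mean zero, as we see by integrating out one $z_i$ with $i\in I'$. The original summand therefore has the same mean as

$$\sum_{I'\subseteq I}(-1)^{|I'|}\,T^{(2r)}(Q_t^{I'})[\xi_{i_1},\dots,\xi_{i_{2r}}].$$

This mixed difference equals $(t/n)^m$ times an average of derivatives of order $2r+m$, with additional directions $\xi_i$, $i\in I$. They are evaluated at probability measures dominated by $P+P_n$. So its mean is $O(n^{-m}P[w])$.

There are $O(n^{m+(2r-m)/2})$ tuples with a given $m$. Their total contribution is $O(n^{-r-m/2}P[w])$. Summing over $m$ completes the proof. ∎

### A.4 Proof of Theorem 5.1

Scale $\tau$ so that $\|a\|^2+\sum_k\mu_k^0f_k^2=1$. Put $w(z)=1+|f_y|$. Then $P[w^2]\le C$, since $\pi_k\le C\mu_k^0$.

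*The first derivative.* On $\{d(Q)<d_0\}$,

$$T(Q):=\tau(\hat\theta(Q))=a^\top\hat\beta(Q)+Q[f_y\,\omega_y(Q)].$$

By Lemma A.2 and the product rule, $T$ satisfies the $w$-smooth bounds on this set. Lemma A.1 gives $\hat\theta(P)=\theta_0$, and (18) shows that $\mathcal I$ is nonsingular. Differentiating the likelihood equations along $(1-t)P+t\delta_z$ gives $T'(P)[\delta_z-P]=\psi(z)$. In particular,

$$|\psi|\le Cw,\qquad V\le C.\tag{20}$$

For the lower bound on $V$, consider the path $(\beta_0+ta,\ \mu_k^0(1+tf_k))$. Along it, $\tau$ has derivative one. The probability of class $k$ given $x$ is $\mu_k$ times the average of $\partial_t\Lambda$ over $[t_{k-1},t_k]$. So the score of the path is $f_y+O(1)$, and its second moment is at most $C$. The covariance of this score with $\psi$ is one, and the Cauchy–Schwarz inequality gives $V\ge c$.

*A smooth cutoff.* Given $\epsilon>0$, take a finite $\epsilon$-net, in the supremum norm, of the functions $g$ defining $\|\cdot\|_*$, and include $g=1$. For each integer $i$, select the first and last $k$ with $F_k^0\in[i\epsilon,(i+1)\epsilon)$, if there are any. Let $\mathcal G$ be the set of products $g(x)1[y>k]$ formed from these choices. Its size is bounded in terms of $(D,B,\epsilon)$ only.

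If $|(Q-P)[g]|\le\epsilon$ for all $g\in\mathcal G$, then $d(Q)\le7\epsilon$. Indeed, moving a test function to the net costs $2\epsilon$. Moving $k$ to the first selected index of its interval costs $4\epsilon$, since the labels in between have $P$-mass at most $\epsilon$ and $Q$-mass at most $3\epsilon$. By Hoeffding's inequality,

$$\Pr\{d(P_n)>7\epsilon\}\le C_\epsilon e^{-c_\epsilon n}.\tag{21}$$

Take $\epsilon=d_0/8$. Let $\chi_0$ be smooth with values in $[0,1]$, equal to one on $[0,1/4]$ and zero on $[1/2,\infty)$. Define

$$\chi(Q)=\chi_0\Big(\epsilon^{-2}\sum_{g\in\mathcal G}\{(Q-P)[g]\}^2\Big),\qquad R(Q)=\chi(Q)\{T(Q)-T(P)\}-Q[\psi].$$

The function $\chi$ has bounded derivative kernels and vanishes near every $Q$ with $d(Q)\ge d_0$. Hence $R$ is $w$-smooth on all probability measures. Also $R(P)=0$, and $R'(P)$ vanishes on measures of mass zero.

We have $R_n=R(P_n)+e_n$, where $e_n=\{1-\chi(P_n)\}\{T(P_n)-T(P)\}$. The fit gives no mass to unobserved classes, so $|T(P_n)-T(P)|\le2B+\sum_i|f_{y_i}|$. Hoeffding's inequality for $z_2,\dots,z_n$ gives $\Pr\{\chi(P_n)\ne1\mid z_1\}\le Ce^{-cn}$. By symmetry,

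$$Ee_n^2\le Cn^2E\big[w(z_1)^2\,1[\chi(P_n)\ne1]\big]\le Cn^2e^{-cn}.$$

It therefore suffices to prove the three bounds for $R(P_n)$.

*Parts 1 and 3.* Part 3 is Lemma A.3 applied to $R$. The functional $R^2$ is $w^2$-smooth, and it vanishes at $P$ together with its first three derivatives in directions of mass zero. Lemma A.3 with $r=2$ gives $ER(P_n)^2\le Cn^{-2}$, which is part 1.

*Part 2.* For $n=1$ this follows from part 1. For $n\ge2$, fix $z,z'$ and put

$$H(Q)=R'(Q)[\delta_z-\delta_{z'}],\qquad \bar w=w(z)+w(z').$$

The functional $H$ is $(w+\bar w)$-smooth, and $H(P)=0$. Let $P'$ be the empirical measure of $z_2,\dots,z_n$. Lemma A.3 with $r=1$ gives $|EH(P')|\le C\bar w/n$.

Set $Q_t=(1-1/n)P'+\{t\delta_z+(1-t)\delta_{z'}\}/n$. The bound on the first derivative of $H$ gives $|H(Q_t)-H(P')|\le C(P'[w]+\bar w)/n$. Thus

$$\big|E[R(P_n)\mid z_1=z]-E[R(P_n)\mid z_1=z']\big|=\frac1n\Big|\int_0^1EH(Q_t)\,dt\Big|\le\frac{C\bar w}{n^2}.$$

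Squaring and integrating over independent $z,z'\sim P$ proves part 2. ∎

### A.5 Proof of Theorem 5.2

Scale $\tau$ so that $V=1$. Write $\bar R=\tau(\bar\theta)-\tau(\theta_0)-P_N[\psi]$.

*One block.* The weights in (5) satisfy $\sum_j\lambda_j=1$ and $\sum_j\lambda_jj^l=0$ for $1\le l<r$. At each level $j$, every instance is used exactly once. Hence

$$\tau(\hat\theta^{[r]}(S))-\tau(\theta_0)=\frac1n\sum_{z\in S}\psi(z)+R^{[r]}(S),$$

and Theorem 5.1 at the sample sizes $n/j$ gives

$$|ER^{[r]}|\le Cn^{-r},\qquad E(R^{[r]})^2\le Cn^{-2},\qquad \operatorname{Var}(E[R^{[r]}\mid z_i])\le Cn^{-4}.\tag{22}$$

Let $Y=M^{-1}\sum_mR^{[r]}(S_m)$. Independence of the blocks gives $\operatorname{Var}Y\le C/(Nn)$.

*Proof of (8) for (6).* Here $\bar R=Y$, so $NE\bar R^2\le C/n+CNn^{-2r}=C\Delta^2$.

*Proof of (8) for (7).* The linear terms of $\hat\theta(W)$ and $\tilde\theta_W$ are identical. Hence

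$$\bar R=Y+R_{M'}(W)-Z,$$

where $Z=J^{-1}\sum_{l=1}^JZ_l$ and $Z_l$ averages $R^{[r]}$ over the groups of shuffle $l$. A shuffled independent sample is again an independent sample. Therefore $EZ=EY$, and $\operatorname{Var}Z_1\le C/(nM')\le C/N$, using $M'\ge M/2$.

The conditional mean $U=E[Z_1\mid W]$ is a U-statistic of order $n$. Its kernel $h$ is the symmetrization of $R^{[r]}$, which also satisfies (22). Let $v_j$ be the variance of the $j$-th canonical Hoeffding component of $h$. Hoeffding's decomposition [20] states that

$$\operatorname{Var}h=\sum_{j=1}^n\binom njv_j,\qquad \operatorname{Var}U=\sum_{j=1}^n\binom nj^2\binom{M'}j^{-1}v_j.$$

We have $\binom nj/\binom{M'}j\le(n/M')^j$, $v_1\le Cn^{-4}$ and $M'\ge n^2$. Hence

$$\operatorname{Var}U\le\frac{n^2v_1}{M'}+\Big(\frac n{M'}\Big)^2\operatorname{Var}h\le\frac C{Nn}.$$

The shuffles are independent given $W$, so

$$\operatorname{Var}Z\le\operatorname{Var}U+J^{-1}\operatorname{Var}Z_1\le C\Delta^2/N.$$

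Finally, $ER_{M'}(W)^2\le C/M'^2\le C/(Nn)$. Applying the triangle inequality in $L^2$ to $(Y-EY)+R_{M'}(W)-(Z-EZ)$ proves (8). This step does not need $W$ to be independent of the blocks.

*Proof of (9).* Given (8), it remains to bound the cross term. Since $\psi$ has mean zero and variance one,

$$N\,|E(P_N[\psi]\,\bar R)|\le\sum_{i=1}^N\operatorname{sd}(E[\bar R\mid z_i]).$$

The term $Y$ contributes at most $N\cdot C/(Mn^2)=C/n$. For (7), the term $Z$ contributes $M'\cdot(n/M')\sqrt{v_1}\le C/n$, and $R_{M'}(W)$ contributes at most $M'\cdot C/M'^2\le C/n$. This proves (9).

For default BPA, $\Delta^2\le2/n$ in both regimes. Since $\tau$ is arbitrary, (11) follows.

*Proof of (10).* For independent, identically distributed variables with mean zero and variance one, the standardized sum of $N$ terms is within $E|X_1|^3/\sqrt N$ of $\mathcal N(0,1)$ in $d_W$ [21]. By (20) and the two-sided bound on $V$,

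$$E|\psi|^3\le\|\psi\|_\infty\le C(1+\max_k|f_k|).$$

By (8), the remainder adds at most $C\Delta$ to the distance. Since $N^{-1/2}\le\Delta$, (10) follows. ∎

### A.6 Proof of Corollary 5.3

(a) Apply (10) with $f=0$ and $a=V_\beta^{-1/2}e$ for each fixed unit vector $e$, and use the Cramér–Wold device.

(b) Let $t=\sum_{j>k}\mu_j^0$, and let $\bar t$ be its estimate. Take $a=0$ and $f_j=1[j>k]-t$. By Theorem 5.1 and (12), the quantities $V$, $t(1-t)$ and $m_k$ are comparable. Thus (10) gives asymptotic normality of $\bar t$, and

$$\frac{\bar t-t}{t(1-t)}=O_p\{(Nm_k)^{-1/2}\}=o_p(1).$$

It follows that $\bar b_k-b_k=\{1+o_p(1)\}(\bar t-t)/\{t(1-t)\}$. The resulting variance $V/\{Nt^2(1-t)^2\}$ is the Cramér–Rao variance of $b_k$. For $\bar\mu_k$, take $f_j=1[j=k]-\mu_k^0$. By (C3), $V$ is then comparable to $\pi_k$, and (10) applies again.

(c) Halve the baseline probabilities on the rarer side of $k$ and renormalize. This changes $b_k$ by $\log2$ and changes $\mu^0$ by $O(m_k)$ in $\ell_1$. Each conditional class probability is $\mu_j$ times a bounded Lipschitz function of $(t_{j-1},t_j)$. So the law of one instance changes by $O(m_k)$ in total variation, and (C3) holds with $\rho/2$ for large $N$. The two datasets can be coupled to coincide with probability at least $(1-Cm_k)^N$, which is bounded away from zero. No estimator is consistent under both laws.

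(d) Let $Q_{j,i}$ be the empirical measure of the level-$j$ part that contains instance $i$. By (21) and a union bound, all the distances $d(Q_{j,i})$ are below any prescribed small constant with probability at least $1-CMe^{-cn}$. On this event, Lemma A.2 gives

$$\bar\mu_k=\frac1N\sum_{i:\,y_i=k}\ \sum_{j=1}^r\lambda_j\,\omega_k(Q_{j,i}).$$

Since $\sum_j\lambda_j=1$ and $\sum_j|\lambda_j|<2^r$, every inner sum is at least $\omega_k(P)/2>0$ once the prescribed constant is small enough. ∎
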